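\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}

\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\HT}{\hat{t}_{y\pi}}

\begin{document}

\title{Necessary and sufficient conditions for consistent estimation under the Hanurav-Vijayan sampling algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study estimation under the Hanurav-Vijayan sampling design, for which Chauvet (2021) showed that the Horvitz-Thompson estimator may be inconsistent. We determine the worst-case variance of this estimator up to absolute constants, for every vector of inclusion probabilities, and deduce a necessary and sufficient condition for consistency. Under the usual assumption on the order of the inclusion probabilities, we prove that the conditional Horvitz-Thompson estimator attains the minimax rate among all estimators, and we characterize the designs for which a consistent estimator exists. For these designs, we obtain asymptotically exact confidence intervals. With probabilities proportional to a continuous size variable, the minimax mean square error is of order $\ln(n)/n$, and we find the exact constant.
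\end{abstract}

\section{Introduction}

\noindent The procedure of \citet{han:67} and \citet{vij:68} selects a sample of fixed size $n$ with prescribed inclusion probabilities. Many surveys rely on it, since users of \texttt{SAS} who request probabilities proportional to size in \texttt{SURVEYSELECT} obtain it by default. \citet{cha:21} showed that it has a serious defect. He gave a condition under which the Horvitz-Thompson (HT) estimator is inconsistent for some variables, and another under which it is consistent. He also proposed a conditional Horvitz-Thompson (CHT) estimator, with a sufficient condition for its consistency. \\

\noindent To our knowledge, these are the best available results on consistency for this design, and they leave several questions open. The two conditions for the HT-estimator are far apart: the sufficient one forces the ratio between any two of the $n$ largest inclusion probabilities to tend to $1$. It is not known whether some other estimator improves on the rate of the CHT-estimator, and no confidence interval has been justified. General results do not settle these questions. The consistency criteria in \citet{cha:14} are only sufficient. The minimax results of \citet{bic:leh:81} and \citet{hod:leh:82} concern simple random sampling. The lower bound of \citet{aro:lop:26} for unbiased estimators holds for any design, but it involves the first-order inclusion probabilities only, and so cannot detect a defect specific to one algorithm. \\

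\noindent Section \ref{sec:not} fixes the notation, and Section \ref{sec:hv} recalls the algorithm. Our main result is in Section \ref{sec:ht}: a two-sided bound for the worst-case variance of the HT-estimator, which needs no assumption and yields the exact condition for consistency. In Section \ref{sec:cht}, we prove a lower bound for all estimators, show that the CHT-estimator attains its order, and establish a studentized central limit theorem. Section \ref{sec:pps} applies these results to a continuous size variable, and Section \ref{sec:conc} draws the practical consequences. The proofs are in the appendices.

\section{Notation} \label{sec:not}

\noindent The units of $U=\{1,\ldots,N\}$ have inclusion probabilities $0<\pi_1\leq\ldots\leq\pi_N<1$, whose sum is an integer $n\geq 2$. We write $S$ for the sample, $I_k$ for the indicator of $\{k\in S\}$, and $t_y=\sum_{k\in U}y_k$ for the total to be estimated. Let $M=N-n$, let $q_i=\pi_{M+i}$ for $i=1,\ldots,n$, and let $q_{n+1}=1$. We put
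\begin{equation*}
a=q_1,\qquad g_i=q_{i+1}-q_i,\qquad A=\sum_{k\leq M}\pi_k,\qquad W_i=A+ia .
\end{equation*}
Since the $\pi_k$'s sum to $n$, we have
\begin{equation} \label{eq:basic}
\sum_{i=1}^n g_i=1-a,\qquad \sum_{i=1}^n i g_i=\sum_{i=1}^n(1-q_i)=A,\qquad A\leq W_i\leq n\quad (0\leq i\leq n).
\end{equation}

\noindent An estimator $\hat t$ may depend on $\pi$, on all the random draws made by the algorithm, on the values $(y_k)_{k\in S}$, and on independent random numbers. It may be biased or non-linear. Its worst-case risk, and the minimax risk, are
\begin{equation*}
R(\hat t)=\sup_{\|y\|\leq 1}E(\hat t-t_y)^2
\quad\textrm{and}\quad R^*=\inf_{\hat t}R(\hat t),
\qquad\textrm{where}\quad \|y\|^2=\sum_{k\in U}\frac{y_k^2}{\pi_k}.
\end{equation*}
As a benchmark, the HT-estimator has $R\leq 1$ under Sampford sampling, since it is then no more variable than its with-replacement counterpart \citep{gab:81}. \\

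\noindent The asymptotic statements concern sequences of populations with $N\to\infty$, and refer to the following assumptions.
\begin{itemize}
\item[VA1:] $N^{-1}\sum_{k\in U}y_k^2\leq C_1$ for a constant $C_1>0$.
\item[VA2:] For some constants $C_2$ and $c_2>0$,
\begin{equation*}
\frac1N\sum_{k\in U}y_k^4\leq C_2\qquad\textrm{and}\qquad \min_{b\in\mathbb R}\frac1N\sum_{k\leq M}(y_k-b\pi_k)^2\geq c_2 .
\end{equation*}
\item[SD1:] $n\to\infty$, $n/N\to f\in[0,1)$, and $\lambda_1\leq N\pi_k/n\leq\Lambda_1$ for all $k$, where $\lambda_1$ and $\Lambda_1$ are positive constants.
\item[SD2:] $\max_{i<n}g_i\leq h(n,N)$, where $h(n,N)\to0$.
\item[SD3:] For each fixed $j$, $\pi_{N-n+j}-\pi_{N-n+1}\to 0$.
\end{itemize}
Assumptions (VA1), (SD1) and (SD2) come from \citet{cha:21}, except that we allow $f=0$. We quote (SD2) for comparison only. Assumption (VA2) serves only for the central limit theorem. \\

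\noindent We call $\hat t$ consistent if $N^{-2}E(\hat t-t_y)^2\to0$, and $\sqrt n$-consistent if this quantity is $O(n^{-1})$. We write $u\asymp v$ if $cv\leq u\leq Cv$ for large $N$. Here and below, $c$ and $C$ are positive constants which depend only on those in the assumptions, and which may change from line to line.

\section{Hanurav-Vijayan procedure} \label{sec:hv}

\noindent We work with the sequential form in Algorithm \ref{algo}. By Proposition 1 in \citet{cha:21}, it defines the same design as the original procedure. Its second phase is the method of \citet{sun:77}.

\begin{algorithm}[ht]
\caption{Hanurav-Vijayan procedure in sequential form} \label{algo}
Phase 1:
\begin{itemize}
\item Draw $n'\in\{1,\ldots,n\}$ with $\Pr(n'=i)=\delta_i=g_iW_i/A$, and let $N'=M+n'$.
\item Put $\pi_k(0)=n'\min(\pi_k,a)/W_{n'}$ for $k\leq N'$.
\item Select all the units $k>N'$, and put $\pi_k(0)=1$ for them.
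\end{itemize}
Phase 2: For $k=1,\ldots,N'$, select unit $k$ with probability $P_k=r_k\pi_k(0)/T_k$, where
\begin{equation*}
r_k=n'-\sum_{l<k}I_l\qquad\textrm{and}\qquad T_k=\sum_{l=k}^{N'}\pi_l(0).
\end{equation*}
\end{algorithm}

\noindent We use the following facts from \citet[Theorem 1 and its corollary]{vij:68}, as restated in \citet[Section 3 and Proposition 5]{cha:21}. We have $E\{\pi_k(0)\}=\pi_k$. Phase 2 selects exactly $n'$ units, with $E(I_k|n')=\pi_k(0)$. Finally, for $k<l\leq N'$,
\begin{equation} \label{eq:gamma}
E(I_kI_l|n')=\gamma_k\pi_k(0)\pi_l(0),\qquad\textrm{where}\quad
\gamma_k=\frac{n'-1}{T_{k+1}}\prod_{j<k}\left\{1-\frac{\pi_j(0)}{T_{j+1}}\right\}.
\end{equation}
Conditioning on $n'=m$ always means running the algorithm with this value, which makes sense even if $\delta_m=0$.

\begin{prop} \label{prop:ph2}
The sequence $\gamma_k$ is non-decreasing, and with $\alpha=A\pi_1/(aW_{n'})$ we have $\alpha/n'\leq 1-\gamma_k\leq 1/n'$. Consequently, for any numbers $u_k$,
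\begin{equation} \label{eq:ph2}
\alpha\min_{b\in\mathbb R}\sum_{k\leq N'}\pi_k(0)(u_k-b)^2\ \leq\ V\Big(\sum_{k\leq N'}u_kI_k\,\Big|\,n'\Big)\ \leq\ \sum_{k\leq N'}\pi_k(0)u_k^2 .
\end{equation}
\end{prop}

\noindent The upper bound is known \citep[Theorem 3]{vij:68}. We need the lower bound in Section \ref{sec:cht}. Both are proved in Appendix \ref{app:ph2}.

\section{Horvitz-Thompson estimator} \label{sec:ht}

\noindent Let $\HT=\sum_{k\in S}y_k/\pi_k$ and $X(i)=E(\HT|n'=i)$. Following \citet{cha:21}, we split the variance between the two phases. By (\ref{eq:ph2}),
\begin{equation} \label{eq:split}
V\{X(n')\}\ \leq\ V(\HT)\ \leq\ V\{X(n')\}+\|y\|^2 .
\end{equation}
The lower bound in \citet{cha:21} retains the single value $X(n)$. We use the whole sequence, whose increments turn out to be simple. Let
\begin{equation} \label{eq:zbe}
z_i=\frac{y_{M+i}}{q_i},\qquad b_i=\frac1{W_i}\Big(\sum_{k\leq M}y_k+a\sum_{j=1}^i z_j\Big),\qquad e_i=z_i-b_{i-1}.
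\end{equation}
Then $X(i)=ib_i+\sum_{j>i}z_j$ and $b_i=b_{i-1}+ae_i/W_i$, so that
\begin{equation} \label{eq:incr}
X(i)-X(i-1)=b_{i-1}+\frac{ia\,e_i}{W_i}-z_i=-\frac{A}{W_i}\,e_i\qquad(2\leq i\leq n).
\end{equation}
This identity links the worst-case variance to a Poincar\'e inequality for the distribution of $n'$. It leads to the indicators
\begin{align*}
K_1(\pi)&=\sum_{i=1}^n g_i\frac{(i-W_i)^2}{W_i},\\
K_2(\pi)&=\max_{2\leq j\leq l\leq n}\ \Big(\sum_{i<j}\delta_i\Big)\Big(\sum_{i\geq l}\delta_i\Big)\sum_{i=j}^l\frac{A^2}{q_iW_i^2}.
\end{align*}

\begin{prop} \label{prop:main}
For every $N$, $n$ and $\pi$,
\begin{equation*}
\max\left\{K_1(\pi),\frac{K_2(\pi)}{10}\right\}\ \leq\ R(\HT)\ \leq\ 1+K_1(\pi)+120\,K_2(\pi).
\end{equation*}
\end{prop}

\noindent Thus $1+R(\HT)$ and $1+K_1(\pi)+K_2(\pi)$ agree up to absolute constants, whatever the sampling fraction and however unequal the probabilities. We prove this in Appendix \ref{app:main}, without trying to optimize the constants. Under (SD1), the result may be expressed through the simpler indicators
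\begin{align*}
D(\pi)&=\max_{2\leq j\leq l\leq n}\frac{l-j+1}{n}\Big(1-\frac{a}{q_j}\Big)(1-q_l),\\
\bar D(\pi)&=\frac1n\sum_{k=N-n+1}^N\Big(1-\frac{\pi_{N-n+1}}{\pi_k}\Big)(1-\pi_k).
\end{align*}

\begin{prop} \label{prop:nsc}
Under (SD1),
\begin{equation} \label{eq:rate}
\sup_y V(N^{-1}\HT)\ \asymp\ \frac1n+D(\pi),
\end{equation}
where the supremum is over the variables satisfying (VA1). The HT-estimator is consistent for all these variables if and only if $\bar D(\pi)\to0$. It is $\sqrt n$-consistent for all of them if and only if $D(\pi)=O(n^{-1})$.
\end{prop}

\noindent Proposition \ref{prop:nsc}, proved in Appendix \ref{app:nsc}, closes the gap between Propositions 2 and 3 of \citet{cha:21}. His condition for consistency is (SD2) with $h(n,N)=o(N^{-1})$. It gives $\pi_N/a\to1$, and hence $\bar D(\pi)\to0$. His conditions on the design for inconsistency are that $1-\pi_N$ is bounded away from $0$, and that $D_1(\pi)=n^{-1}\sum_i(q_i-a)$ is at least of order $n/N$. They keep $\bar D(\pi)\geq(1-\pi_N)D_1(\pi)/\pi_N$ away from $0$. Note also that when $f>0$, $N^{-1}\HT$ is bounded under (VA1). The condition $\bar D(\pi)\to0$ is then necessary even for convergence in probability.

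\section{Conditional Horvitz-Thompson estimator} \label{sec:cht}

\noindent The CHT-estimator $\HT(0)=\sum_{k\in S}y_k/\pi_k(0)$ is unbiased given $n'$. We compare it with all other estimators by means of
\begin{equation*}
G(\pi)=\sum_{i=1}^n\frac{g_i}{i}.
\end{equation*}

\begin{prop} \label{prop:minimax}
For every $N$, $n$ and $\pi$,
\begin{equation} \label{eq:minimax}
\frac{A\,G(\pi)}{4+2a/A}\ \leq\ R^*\ \leq\ R\{\HT(0)\}\ \leq\ \frac{\pi_N}{a}\{1+A\,G(\pi)\}.
\end{equation}
Under (SD1), with suprema over the variables satisfying (VA1),
\begin{equation} \label{eq:minimax2}
\inf_{\hat t}\sup_y N^{-2}E(\hat t-t_y)^2\ \asymp\ \sup_yV\{N^{-1}\HT(0)\}\ \asymp\ G(\pi),
\end{equation}
and the following statements are equivalent:
\begin{itemize}
\item[(i)] assumption (SD3) holds;
\item[(ii)] the CHT-estimator is consistent for all variables satisfying (VA1);
\item[(iii)] there is a sequence of estimators such that $N^{-1}(\hat t-t_y)\to0$ in probability for all sequences of variables with $\max_k|y_k|\leq1$.
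\end{itemize}
\end{prop}

\noindent The proof is in Appendix \ref{app:minimax}. The upper bound refines the computation in \citet[Appendix D]{cha:21}. The new part is the lower bound, which uses the classical device of a beta prior \citep[see][]{hod:leh:82}. \citet{cha:21} assumed that all of $g_1,\ldots,g_{n-1}$ are $o\{1/\ln(n)\}$. Proposition \ref{prop:minimax} shows that it is enough for each fixed $g_i$ to tend to $0$, and that otherwise no estimator is generally consistent. Likewise, $\sqrt n$-consistency over (VA1) is achievable if and only if $G(\pi)=O(n^{-1})$. \\

\noindent For an illustration, let $0<f<1/2$ and $1\leq L<n$. Give probability $2a$ to $L$ units and probability $a=n/(N+L)$ to the others. Assumption (SD2) fails for every $L$, and
\begin{equation*}
D(\pi)=\frac{(1-2a)L}{2n},\qquad G(\pi)=\frac{a}{n-L}+\frac{1-2a}{n}.
\end{equation*}
Over the class (VA1), the HT-estimator is therefore $\sqrt n$-consistent exactly when $L$ is bounded, and consistent exactly when $L=o(n)$. A consistent estimator exists exactly when $n-L\to\infty$. \\

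\noindent Assumption (SD3) is also enough for interval estimation. For $n'\geq2$, the conditional Sen-Yates-Grundy variance estimator suggested by \citet{cha:21} is
\begin{equation*}
\hat V=\sum_{k<l\leq N'}I_kI_l\Big(\frac1{\gamma_k}-1\Big)\left\{\frac{y_k}{\pi_k(0)}-\frac{y_l}{\pi_l(0)}\right\}^2 .
\end{equation*}
The ratio in (\ref{eq:clt}) is taken to be $0$ if $n'=1$ or $\hat V=0$.

\begin{prop} \label{prop:clt}
Assume (SD1) and (VA2). For any integers $m=m_N\leq n$ tending to infinity, conditionally on $n'=m$,
\begin{equation} \label{eq:clt}
\frac{\HT(0)-t_y}{\sqrt{\hat V}}\ \longrightarrow\ \mathcal N(0,1)\quad\textrm{in distribution.}
\end{equation}
If (SD3) also holds, then (\ref{eq:clt}) holds unconditionally.
\end{prop}

\noindent The proof in Appendix \ref{app:clt} is a martingale argument, an approach used for pivotal sampling by \citet{cha:15}. \\

\noindent These results remain usable if $n'$ was not recorded. Given $S=s$, draw an integer $i$ with probability proportional to $\delta_i\Pr(S=s|n'=i)$, where the second factor is the product of the step probabilities in Algorithm \ref{algo}. By Bayes' formula, this integer and $S$ have the same joint distribution as $n'$ and $S$. It may therefore replace $n'$ in $\HT(0)$ and in $\hat V$.

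\section{Probabilities proportional to a continuous size} \label{sec:pps}

\noindent Let the population consist of the first $N$ terms of a sequence of independent copies of $(x,y)$, relabelled so that $x_1\leq\ldots\leq x_N$. We assume that $E(y^4)<\infty$, and that $x$ takes its values in $[x_-,x_+]\subset(0,\infty)$, where it has a continuous positive density $\varphi$. Let $F$ be its distribution function and $\mu$ its mean. We take $\pi_k=nx_k/\sum_lx_l$, with $n/N\to f>0$ and $fx_+<\mu$. Almost surely, $\pi_N<1$ for large $N$, and (SD1) and (VA1) hold. The words ``almost surely'' and the symbols $o_P$, $O_P$ refer to the generation of the population. \\

\noindent Let $\tau=F^{-1}(1-f)$. For $s\in[\tau,x_+]$, define
\begin{align*}
\omega(s)&=E\{\min(x,\tau)1(x\leq s)\},\qquad
b(s)=\frac{E\{(y/x)\min(x,\tau)1(x\leq s)\}}{\omega(s)},\\
\Psi(s)&=\frac\mu f\Big[\{F(s)-F(\tau)\}\,b(s)+E\{(y/x)1(x>s)\}\Big].
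\end{align*}
Let $Z$ have density $f\omega(s)/\{\mu\,\omega(\tau)\}$ on $(\tau,x_+)$, with the remaining mass at $x_+$.

\begin{prop} \label{prop:pps}
In this setting:
\begin{itemize}
\item[(i)] Almost surely, the design distribution of $N^{-1}\HT$ converges to that of $\Psi(Z)$, and $V(N^{-1}\HT)\to V\{\Psi(Z)\}$. This limit is zero if and only if
\begin{equation} \label{eq:prop}
E(y|x=s)=s\,E(y)/\mu\qquad\textrm{for almost every }s\in(\tau,x_+).
\end{equation}
\item[(ii)] Both $R^*$ and $R\{\HT(0)\}$ are equal to $\{\kappa+o_P(1)\}\ln(n)$, where
\begin{equation*}
\kappa=\frac{f^2\,\omega(\tau)}{\mu^2\,\varphi(\tau)}.
\end{equation*}
\item[(iii)] Almost surely, $\sqrt n\,N^{-1}\{\HT(0)-t_y\}$ is bounded in design probability. If moreover $\min_bE\{(y-bx)^21(x\leq\tau)\}>0$, then (\ref{eq:clt}) holds unconditionally, almost surely.
\end{itemize}
\end{prop}

\noindent The proof is in Appendix \ref{app:pps}. By (i), the HT-estimator is inconsistent unless the regression of $y$ on $x$ is exactly proportional to $x$ among the large units. Take for example $y\equiv1$, which is not covered by Proposition 2 of \citet{cha:21}. Then $b(s)>1/s$, and $\Psi$ is strictly increasing by (\ref{eq:psi}). The only atom of $\Psi(Z)$ is its maximum, which exceeds its mean $1$. Hence any interval centred at $\HT$ whose length is negligible with respect to $N$ has a coverage tending to $0$. \\

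\noindent By (ii), the CHT-estimator is asymptotically minimax, including the constant, and no estimator avoids the factor $\ln(n)$. By (iii), this factor comes from rare samples only, namely those with a small value of $n'$.

\section{Conclusion} \label{sec:conc}

\noindent We have determined the worst-case variance of the HT-estimator under the Hanurav-Vijayan design, up to absolute constants. Under (SD1), this estimator is generally consistent if and only if $\bar D(\pi)\to0$, and some estimator is generally consistent if and only if (SD3) holds. For a new survey, our lower bounds reinforce the advice of \citet{cha:21} to choose another design, since a change of estimator does not in general remove the loss. For a sample which has already been drawn, we recommend the CHT-estimator with the variance estimator $\hat V$. It has the optimal rate, and it gives valid intervals under (VA2) whenever the design permits consistent estimation.

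\appendix

\section{Proof of Proposition \ref{prop:ph2}} \label{app:ph2}

\noindent We condition on $n'=m$ and write $p_k=\pi_k(0)$. These numbers are non-decreasing, and equal to $p=ma/W_m$ for $M<k\leq N'$. Note that $\alpha=(1-p)p_1/p\leq1$. If $m=1$, then $\gamma_k=0$ and the bounds on $\gamma_k$ hold. If $m\geq2$, equation (\ref{eq:gamma}) gives
\begin{equation*}
1-\gamma_1=\frac{1-p_1}{m-p_1}\leq\frac1m,\qquad
\frac{\gamma_{k+1}}{\gamma_k}=1+\frac{p_{k+1}-p_k}{T_{k+2}}\quad(k\leq N'-2).
\end{equation*}
Hence $\gamma_k$ is non-decreasing, and constant for $k\geq M+1$. Let $r=\sum_{M<l\leq N'}I_l$. A direct computation gives
\begin{equation*}
V(r)=mp(1-p)-m(m-1)p^2(1-\gamma_{M+1}).
\end{equation*}
Since $r=m-\sum_{k\leq M}I_k$, we also have
\begin{equation*}
V(r)=\sum_{k\leq M}\ \sum_{M<l\leq N'}(1-\gamma_k)p_kp_l\ \leq\ (1-\gamma_1)m^2p(1-p).
\end{equation*}
Now $1-m(1-\gamma_1)=(m-1)p_1/(m-p_1)\geq(m-1)p_1/m$. Comparing the last two displays therefore yields $1-\gamma_{M+1}\geq\alpha/m$. Finally, (\ref{eq:ph2}) follows from the identities
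\begin{align*}
V\Big(\sum_{k\leq N'}u_kI_k\Big)&=\sum_{k<l\leq N'}(1-\gamma_k)p_kp_l(u_k-u_l)^2,\\
\sum_{k<l\leq N'}p_kp_l(u_k-u_l)^2&=m\min_b\sum_{k\leq N'}p_k(u_k-b)^2 .
\end{align*}

\section{Proof of Proposition \ref{prop:main}} \label{app:main}

\subsection*{Preliminary results}

\noindent We use three known inequalities for finite real sequences $(h_i)$. The first two are Hardy's inequality, for $s>1$, and its dual \citep[Chapter 9]{hlp:52}:
\begin{equation} \label{eq:hardy}
\sum_l\Big(\frac1l\sum_{i\leq l}|h_i|\Big)^s\leq\Big(\frac{s}{s-1}\Big)^s\sum_i|h_i|^s,
\qquad
\sum_l\Big(\sum_{i\geq l}\frac{|h_i|}{i}\Big)^2\leq4\sum_ih_i^2 .
\end{equation}
The third is the weighted Hardy inequality \citep{muc:72,mic:99}. For $v_l\geq0$ and $c_i>0$,
\begin{equation} \label{eq:muck}
\sum_lv_l\Big(\sum_{i\leq l}h_i\Big)^2\leq4B\sum_i\frac{h_i^2}{c_i},
\qquad\textrm{where}\quad B=\max_l\Big(\sum_{i\geq l}v_i\Big)\Big(\sum_{i\leq l}c_i\Big).
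\end{equation}
Lemma \ref{lem:poinc} is a form of the known estimate of the spectral gap of a birth and death chain \citep{mic:99,che:10}. We include the short proof. We write $K_1$, $K_2$ for $K_1(\pi)$, $K_2(\pi)$.

\begin{Lemma} \label{lem:poinc}
Let $c_i=A^2/(q_iW_i^2)$. For all $h=(h_2,\ldots,h_n)$,
\begin{equation*}
V\Big(\sum_{i=2}^{n'}h_i\Big)\leq8K_2\sum_{i=2}^n\frac{h_i^2}{c_i}.
\end{equation*}
For some $h\neq0$, the left-hand side is at least $K_2\sum_{i=2}^nh_i^2/c_i$.
\end{Lemma}

\subsubsection*{Proof}

\noindent Let $Y(l)=\sum_{i=2}^lh_i$, and let $\nu$ be an integer median of $n'$. Both $\Pr(n'\leq\nu)$ and $\Pr(n'\geq\nu)$ are at least $1/2$. By the definition of $K_2$, for $l>\nu$ and $2\leq j\leq\nu$,
\begin{equation*}
\Pr(n'\geq l)\sum_{i=\nu+1}^lc_i\leq2K_2\qquad\textrm{and}\qquad\Pr(n'<j)\sum_{i=j}^{\nu}c_i\leq2K_2 .
\end{equation*}
We have $V\{Y(n')\}\leq\sum_l\delta_l\{Y(l)-Y(\nu)\}^2$. Apply (\ref{eq:muck}) to the terms $l>\nu$, and then in reverse order to the terms $l<\nu$. This gives the upper bound. \\

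\noindent Now let $(j,l)$ attain the maximum in $K_2$, and take $h_i=c_i1(j\leq i\leq l)$. Then $Y$ equals $0$ below $j$, and equals $\sum_{i=j}^lc_i$ from $l$ onwards. With $n''$ an independent copy of $n'$,
\begin{equation*}
V\{Y(n')\}=\frac12E\{Y(n')-Y(n'')\}^2\geq\Pr(n'<j)\Pr(n'\geq l)\Big(\sum_{i=j}^lc_i\Big)^2=K_2\sum_{i=2}^n\frac{h_i^2}{c_i}.
\end{equation*}

\subsection*{Proof of the upper bound}

\noindent Put $Q(e)=\sum_{i=2}^nq_ie_i^2$. By (\ref{eq:incr}), $X(n')=X(1)+\sum_{i=2}^{n'}h_i$ with $h_i=-Ae_i/W_i$, and for this choice $\sum_ih_i^2/c_i=Q(e)$. Lemma \ref{lem:poinc} gives
\begin{equation} \label{eq:VQ}
V\{X(n')\}\leq8K_2\,Q(e).
\end{equation}

\noindent Suppose first that $y_k=0$ for $k>M$. Then $X(n')=(n'/W_{n'})\sum_{k\leq M}y_k$. By (\ref{eq:basic}), $E(n'/W_{n'})=1$, so that $V(n'/W_{n'})=K_1/A$. By the Cauchy-Schwarz inequality,
\begin{equation} \label{eq:low}
V\{X(n')\}=\frac{K_1}{A}\Big(\sum_{k\leq M}y_k\Big)^2\leq K_1\|y\|^2,
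\end{equation}
with equality if $y_k=\pi_k$ for $k\leq M$. \\

\noindent Suppose next that $y_k=0$ for $k\leq M$. Then $\|y\|^2=\sum_iq_iz_i^2$ and $b_l=(a/W_l)\sum_{j\leq l}z_j$. For $1\leq l\leq n$,
\begin{align*}
\sum_{j\leq l}\frac1{q_j}&=l+\sum_{j\leq l}\frac{1-q_j}{q_j}\leq l+\frac Aa=\frac{W_l}{a},\\
\sum_{i\geq l}\frac{a^2}{W_i^2}&\leq\frac{a^2}{W_l^2}+a\sum_{i>l}\Big(\frac1{W_{i-1}}-\frac1{W_i}\Big)\leq\frac{2a}{W_l}.
\end{align*}
Inequality (\ref{eq:muck}), with weights $a^2/W_l^2$ and $1/q_j$, thus holds with $B\leq2$, and gives $\sum_lb_l^2\leq8\|y\|^2$. Since $e_i=z_i-b_{i-1}$ and $q_i\leq1$, we obtain $Q(e)\leq(1+\sqrt8)^2\|y\|^2\leq15\|y\|^2$. By (\ref{eq:VQ}), $V\{X(n')\}\leq120K_2\|y\|^2$. \\

\noindent Any $y$ is a sum $y'+y''$ of variables of these two kinds, with $\|y\|^2=\|y'\|^2+\|y''\|^2$. Since $X$ is linear in $y$,
\begin{equation*}
V\{X(n')\}\leq\big(\sqrt{K_1}\,\|y'\|+\sqrt{120K_2}\,\|y''\|\big)^2\leq(K_1+120K_2)\|y\|^2 .
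\end{equation*}
The upper bound follows from (\ref{eq:split}).

\subsection*{Proof of the lower bound}

\noindent The case of equality in (\ref{eq:low}) and (\ref{eq:split}) give $R(\HT)\geq K_1$. Now take $h$ from the second part of Lemma \ref{lem:poinc}. Put $e_1=0$ and $e_i=-W_ih_i/A$ for $i\geq2$, and define
\begin{equation*}
b_i=-\sum_{j=i+1}^n\frac{ae_j}{W_j}\quad(0\leq i\leq n),\qquad z_i=e_i+b_{i-1}\quad(1\leq i\leq n).
\end{equation*}
Let $y_k=b_0\pi_k$ for $k\leq M$, and $y_{M+i}=q_iz_i$. We have $W_0b_0=\sum_{k\leq M}y_k$ and $W_ib_i=W_{i-1}b_{i-1}+az_i$. Therefore $z_i$, $b_i$ and $e_i$ are exactly the quantities (\ref{eq:zbe}) for this variable, and $V\{X(n')\}\geq K_2Q(e)$ with $Q(e)>0$. \\

\noindent It remains to bound $\|y\|^2=Ab_0^2+\sum_iq_iz_i^2$. The $q_i$'s are non-decreasing and $a/W_j\leq1/j$, so that
\begin{equation*}
\sqrt{q_i}\,|b_{i-1}|\leq\sum_{j\geq i}\frac{\sqrt{q_j}\,|e_j|}{j}.
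\end{equation*}
The second inequality in (\ref{eq:hardy}) gives $\sum_iq_ib_{i-1}^2\leq4Q(e)$, whence $\sum_iq_iz_i^2\leq9Q(e)$. Also, $\sum_{j\geq1}a/W_j^2\leq\sum_{j\geq1}(W_{j-1}^{-1}-W_j^{-1})\leq1/A$, and so
\begin{equation*}
Ab_0^2\leq A\Big(\sum_{j\geq1}\frac{a}{W_j^2}\Big)\Big(\sum_{j\geq1}ae_j^2\Big)\leq Q(e).
\end{equation*}
Thus $\|y\|^2\leq10Q(e)$, and $R(\HT)\geq K_2/10$ by (\ref{eq:split}).

\section{Proof of Proposition \ref{prop:nsc}} \label{app:nsc}

\noindent Let $\theta=A/n$. Under (SD1), $\theta\geq\lambda_1(1-n/N)$ is bounded away from $0$. By (\ref{eq:basic}), $\theta\leq A/W_i\leq1$ and $g_i\leq\delta_i\leq g_i/\theta$. Hence, uniformly in $2\leq j\leq l\leq n$,
\begin{equation*}
\sum_{i<j}\delta_i\asymp q_j-a,\qquad\sum_{i\geq l}\delta_i\asymp1-q_l,\qquad\sum_{i=j}^l\frac{A^2}{q_iW_i^2}\asymp\frac{l-j+1}{q_j},
\end{equation*}
and $K_2\asymp nD(\pi)$. The increments of $i/W_i$ are $A/(W_iW_{i-1})$, so Lemma \ref{lem:poinc} gives
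\begin{equation*}
K_1=A\,V(n'/W_{n'})\leq8AK_2\sum_{i=2}^n\frac{q_i}{W_{i-1}^2}\leq\frac{8K_2}{\theta}.
\end{equation*}
A variable supported by unit $1$ shows that $R(\HT)\geq1-\pi_1\geq1-n/N$. Proposition \ref{prop:main} now yields $R(\HT)\asymp1+nD(\pi)$. Under (SD1) we also have
\begin{equation} \label{eq:norm}
\|y\|^2\asymp\frac{N^2}{n}\times\frac1N\sum_{k\in U}y_k^2,
\end{equation}
which proves (\ref{eq:rate}). A maximizing variable may be chosen for each $N$. Consistency for all sequences satisfying (VA1) is therefore equivalent to $D(\pi)\to0$, and $\sqrt n$-consistency to $D(\pi)=O(n^{-1})$. \\

\noindent To finish, we show that $\{\bar D(\pi)/2\}^3\leq D(\pi)\leq\bar D(\pi)$. The numbers $w_i=(1-a/q_i)(1-q_i)$ lie in $[0,1]$ and have mean $\bar D(\pi)$. For $j\leq i\leq l$ we have $w_i\geq(1-a/q_j)(1-q_l)$, which gives the second inequality. If $\bar D(\pi)>0$, at least $n\bar D(\pi)/2$ indices satisfy $w_i\geq\bar D(\pi)/2$. Taking $j$ and $l$ to be the smallest and the largest of them gives the first inequality.

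\section{Proof of Proposition \ref{prop:minimax}} \label{app:minimax}

\subsection*{Preliminary result}

\begin{Lemma} \label{lem:bayes}
For every $\pi$ and every $\beta>0$,
\begin{align}
R^*&\geq\frac{\beta}{\beta+1}\sum_{i=1}^n\frac{Ag_i}{\beta+i(1+\beta a/A)}, \label{eq:bayes}\\
R\{\HT(0)\}&\leq\max_{1\leq j\leq n}\frac{q_j}{a}\Big(1+\sum_{i\geq j}\frac{Ag_i}{i}\Big). \label{eq:upper}
\end{align}
The bound (\ref{eq:bayes}) still holds if the supremum in $R^*$ is restricted to variables with $\max_k|y_k|\leq a/\sqrt A$.
\end{Lemma}

\subsubsection*{Proof}

\noindent We draw $y$ at random, independently of the sampling. Let $(1+\zeta)/2$ follow a beta distribution with both parameters equal to $\beta/2$, so that $E(\zeta)=0$ and $E(\zeta^2)=1/(\beta+1)$. Given $\zeta$, let $\epsilon_1,\ldots,\epsilon_M$ be independent signs with mean $\zeta$. Put $y_k=\pi_k\epsilon_k/\sqrt A$ for $k\leq M$, and $y_k=0$ otherwise. Then $\|y\|=1$ and $|y_k|\leq a/\sqrt A$. The worst-case risk of any estimator is at least $E\{V(t_y|\mathcal D)\}$, where $\mathcal D$ denotes the data. \\

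\noindent Let $n_0$ be the number of sampled units in $\{1,\ldots,M\}$, and let $A_0=\sum_{k\leq M}\pi_k(1-I_k)$. The expectation $E(t_y|\mathcal D,\zeta)$ is the sum of the observed $y_k$'s and of $A_0\zeta/\sqrt A$. Hence $V(t_y|\mathcal D)\geq A_0^2\,V(\zeta|\mathcal D)/A$. By conjugacy, $E(\zeta|\mathcal D)$ is the sum of the $n_0$ observed signs divided by $\beta+n_0$. Therefore
\begin{equation*}
E\{V(\zeta|\mathcal D)\,|\,n',S\}=\frac1{\beta+1}-\frac{n_0+n_0(n_0-1)/(\beta+1)}{(\beta+n_0)^2}=\frac{\beta}{(\beta+1)(\beta+n_0)}.
\end{equation*}
Given $n'=i$, the mean of $n_0$ is $iA/W_i$, and that of $A_0$ is at least $A(1-ia/W_i)=A^2/W_i$. By the Cauchy-Schwarz inequality, applied conditionally on $n'$,
\begin{equation*}
E\{V(t_y|\mathcal D)\}\geq\frac{\beta}{(\beta+1)A}E\Big(\frac{A_0^2}{\beta+n_0}\Big)
\geq\frac{\beta}{(\beta+1)A}\sum_{i=1}^n\delta_i\frac{A^4/W_i^2}{\beta+iA/W_i}.
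\end{equation*}
Substituting $\delta_i=g_iW_i/A$ gives (\ref{eq:bayes}). \\

\noindent By conditional unbiasedness and (\ref{eq:ph2}), $V\{\HT(0)\}\leq\sum_ky_k^2E\{1(k\leq N')/\pi_k(0)\}$. For $k=M+j$,
\begin{equation*}
\pi_kE\left\{\frac{1(k\leq N')}{\pi_k(0)}\right\}=\frac{q_j}{a}\sum_{i\geq j}\frac{\delta_iW_i}{i}=\frac{q_j}{a}\sum_{i\geq j}g_i\Big(\frac Ai+2a+\frac{ia^2}{A}\Big).
\end{equation*}
For $k\leq M$, the same formula holds with $j=1$. By (\ref{eq:basic}), $\sum_ig_i(2a+ia^2/A)=2a-a^2\leq1$, which proves (\ref{eq:upper}).

\subsection*{Proof of Proposition \ref{prop:minimax}}

\noindent Lemma \ref{lem:bayes} with $\beta=1$ gives (\ref{eq:minimax}). Under (SD1), $A\asymp n$ and $\pi_N\asymp a$. Also, $A\leq n(1-a)$ by (\ref{eq:basic}), so that $AG(\pi)\geq A(1-a)/n\geq(A/n)^2\geq c$. All the terms in (\ref{eq:minimax}) are thus of order $nG(\pi)$. By (\ref{eq:norm}), the class (VA1) lies between two balls for $\|\cdot\|$ whose squared radii are of order $N^2/n$. Rescaling $y$ and $\hat t$ gives (\ref{eq:minimax2}). \\

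\noindent For $1\leq j\leq n$ we have $(q_j-a)/j\leq G(\pi)\leq q_j-a+1/j$. Hence (SD3) is equivalent to $G(\pi)\to0$, and (i) implies (ii). Clearly (ii) implies (iii). Suppose that (iii) holds, and truncate $\hat t$ to $[-N,N]$. By bounded convergence, $N^{-2}E(\hat t-t_y)^2\to0$ for every sequence of variables with $\max_k|y_k|\leq1$, and hence uniformly over these variables. The last statement of Lemma \ref{lem:bayes}, after rescaling by $\sqrt A/a$, shows that the supremum of $N^{-2}E(\hat t-t_y)^2$ over them is at least
\begin{equation*}
\frac{A^2G(\pi)}{N^2a^2(4+2a/A)}\geq c\,G(\pi).
\end{equation*}
Thus $G(\pi)\to0$, and (i) holds.

\section{Proof of Proposition \ref{prop:clt}} \label{app:clt}

\noindent We first condition on $n'=m$. Sums run over units $k\leq N'$, and the constants do not depend on $m$. Write $p_k=\pi_k(0)$ and $u_k=my_k/(Np_k)$, so that
\begin{equation*}
\frac mN\{\HT(0)-t_y\}=\sum_ku_k(I_k-p_k).
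\end{equation*}
Let $\sigma^2$ be the variance of this sum, and $\hat\sigma^2=(m/N)^2\hat V$. Under (SD1), $W_m\asymp n$ and $p_k\asymp m/N$ uniformly in $k$. From (VA2) and $\sum_kp_k=m$, we get
\begin{equation} \label{eq:mom}
\sum_kp_k|u_k|^s\leq Cm\qquad(0\leq s\leq4).
\end{equation}
For $k\leq M$, $p_k$ is proportional to $\pi_k$. Since $\alpha\geq c$, the lower bound in (\ref{eq:ph2}) and (VA2) give
\begin{equation} \label{eq:sig}
\sigma^2\geq c\,\frac mN\min_b\sum_{k\leq M}(y_k-b\pi_k)^2\geq cm .
\end{equation}

\subsection*{Asymptotic normality}

\noindent Let $\mathcal F_k$ be generated by $I_1,\ldots,I_k$, and let $\bar u_k=T_k^{-1}\sum_{l\geq k}p_lu_l$. We have $E(r_{k+1}|\mathcal F_{k-1})=r_kT_{k+1}/T_k$, so $r_k/T_k$ is a martingale. It follows that $E(I_l|\mathcal F_k)=r_{k+1}p_l/T_{k+1}$ for $l>k$, and that
\begin{equation*}
E\Big(\sum_lu_lI_l\,\Big|\,\mathcal F_k\Big)=\sum_{l\leq k}u_lI_l+(r_k-I_k)\bar u_{k+1}\qquad(1\leq k<N').
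\end{equation*}
The sample is $\mathcal F_{N'-1}$-measurable. Taking successive differences, we obtain the martingale decomposition
\begin{equation*}
\sum_ku_k(I_k-p_k)=\sum_{k<N'}d_k(I_k-P_k),\qquad d_k=u_k-\bar u_{k+1}.
\end{equation*}
The $p_l$'s are of the same order, so $|\bar u_{k+1}|\leq C(N'-k)^{-1}\sum_{l>k}|u_l|$. Hardy's inequality (\ref{eq:hardy}) with $s=4$, applied in reverse order, and (\ref{eq:mom}) give $\sum_{k<N'}p_kd_k^4\leq Cm$. By the Cauchy-Schwarz inequality, $\sum_{k<N'}p_kd_k^2\leq Cm$ as well. Since $E(I_k-P_k)^4\leq E(P_k)=p_k$, (\ref{eq:sig}) yields
\begin{equation} \label{eq:lyap}
\sigma^{-4}\sum_{k<N'}E\{d_k^4(I_k-P_k)^4\}\leq C/m .
\end{equation}

\noindent The sum of the conditional variances is $\Gamma=\sum_{k<N'}P_k(1-P_k)d_k^2$, and $E(\Gamma)=\sigma^2$. We compare it with the constant $\Gamma_0=\sum_{k<N'}p_k(1-p_k)d_k^2$. The variable $r_k=\sum_{l\geq k}I_l$ has mean $T_k$, and variance at most $T_k$ by (\ref{eq:ph2}). Hence $E|P_k-p_k|\leq p_k\min(2,T_k^{-1/2})$. The units with $T_k<\sqrt m$ form a final segment of the list, on which the $p_k$'s sum to less than $\sqrt m$. Using the Cauchy-Schwarz inequality on this segment,
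\begin{equation*}
E|\Gamma-\Gamma_0|\leq m^{-1/4}\sum_{k<N'}p_kd_k^2+2m^{1/4}\Big(\sum_{k<N'}p_kd_k^4\Big)^{1/2}\leq Cm^{3/4}.
\end{equation*}
Therefore $E|\Gamma-\sigma^2|\leq Cm^{3/4}$, and $\Gamma/\sigma^2\to1$ in probability. Together with the Lyapunov condition (\ref{eq:lyap}), this is the hypothesis of the martingale central limit theorem \citep[Corollary 3.1, with a constant limiting variance]{hal:hey:80}. Thus $\sigma^{-1}\sum_ku_k(I_k-p_k)\to\mathcal N(0,1)$.

\subsection*{Variance estimation}

\noindent Let $\eta_k=1/\gamma_k-1$ for $k<N'$, and $\eta_{N'}=0$. By Proposition \ref{prop:ph2}, this sequence is non-increasing and $\eta_1\leq1/(m-1)$. For $s=0,1,2$, let $S_{js}=\sum_{k>j}I_ku_k^s$, and put
\begin{equation*}
H_j=\sum_{j<k<l}I_kI_l(u_k-u_l)^2=S_{j0}S_{j2}-S_{j1}^2 .
\end{equation*}
Writing $\eta_k=\sum_{j=k}^{N'-1}(\eta_j-\eta_{j+1})$, we obtain
\begin{equation*}
\hat\sigma^2=\sum_{j=1}^{N'-1}(\eta_j-\eta_{j+1})(H_0-H_j).
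\end{equation*}
By (\ref{eq:ph2}) and (\ref{eq:mom}), $|E(S_{js})|\leq Cm$ and $V(S_{js})\leq Cm$. Any two square-integrable variables satisfy
\begin{equation*}
E|Y_1Y_2-E(Y_1)E(Y_2)|\leq\sqrt{V(Y_1)E(Y_2^2)}+|E(Y_1)|\sqrt{V(Y_2)},
\end{equation*}
so $E|H_j-E(H_j)|\leq Cm^{3/2}$ uniformly in $j$. By (\ref{eq:gamma}), $E(\hat\sigma^2)=\sigma^2$. Hence $E|\hat\sigma^2-\sigma^2|\leq C\eta_1m^{3/2}\leq C\sqrt m$, and $\hat\sigma^2/\sigma^2\to1$ in probability by (\ref{eq:sig}). Slutsky's lemma gives the conditional statement.

\subsection*{Unconditional statement}

\noindent Under (SD3), $\Pr(n'<j)\leq(n/A)(q_j-a)\to0$ for each fixed $j$. So there are integers $j_N\to\infty$, with $j_N\leq n$, such that $\Pr(n'<j_N)\to0$. Let $\Delta_N(m)$ be the Kolmogorov distance between $\mathcal N(0,1)$ and the distribution of the ratio in (\ref{eq:clt}) given $n'=m$. The conditional statement, applied to a maximizing sequence, gives $\max_{j_N\leq m\leq n}\Delta_N(m)\to0$. The unconditional distance is at most this maximum plus $\Pr(n'<j_N)$.

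\section{Proof of Proposition \ref{prop:pps}} \label{app:pps}

\subsection*{Proof of (i)}

\noindent Write $\pi_k=\ell_Nx_k$. Almost surely, $\ell_N\to f/\mu$, $x_{M+1}\to\tau$, $x_N\to x_+$, and the largest spacing between the $x_k$'s tends to $0$. Moreover, $N^{-1}\sum_kv_k1(x_k\leq s)\to E\{v1(x\leq s)\}$ uniformly in $s$, for each $v\in\{1,x,y,y/x,x^2,xy,y^2\}$, by the Glivenko-Cantelli theorem with an integrable weight. We fix a sequence of populations with these properties. Since
\begin{equation*}
W_i=\sum_{k\leq M+i}\min(\pi_k,a)\qquad\textrm{and}\qquad W_ib_i=\sum_{k\leq M+i}\min(\pi_k,a)\frac{y_k}{\pi_k},
\end{equation*}
and since $X(i)=ib_i+\sum_{j>i}z_j$, we have uniformly in $1\leq i\leq n$
\begin{equation} \label{eq:unif}
\frac{W_i}{A}-\frac{\omega(x_{M+i})}{\omega(\tau)}\to0\qquad\textrm{and}\qquad\frac{X(i)}{N}-\Psi(x_{M+i})\to0 .
\end{equation}
For $i<n$, the variable $x_{N'}$ takes the value $x_{M+i}$ with probability $\ell_N(x_{M+i+1}-x_{M+i})W_i/A$. Otherwise it equals $x_N$. By (\ref{eq:unif}) and the convergence of Riemann sums, $x_{N'}\to Z$ in distribution. As $\Psi$ is continuous and bounded, $X(n')/N\to\Psi(Z)$ in distribution, with convergence of the variances. Finally, $N^{-2}E\{\HT-X(n')\}^2\leq N^{-2}\|y\|^2\to0$ by (\ref{eq:ph2}). This proves the two limits. \\

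\noindent The support of $Z$ is $[\tau,x_+]$, so $V\{\Psi(Z)\}=0$ if and only if $\Psi$ is constant. Let $\rho(s)=E(y|x=s)/s$. We have $\omega(s)=\omega(\tau)+\tau\{F(s)-F(\tau)\}$. The functions $b$ and $\Psi$ are absolutely continuous, and almost everywhere
\begin{equation} \label{eq:psi}
b'(s)=\frac{\tau\varphi(s)}{\omega(s)}\{\rho(s)-b(s)\},\qquad
\Psi'(s)=\frac{\mu\,\omega(\tau)\varphi(s)}{f\,\omega(s)}\{b(s)-\rho(s)\}.
\end{equation}
If $\Psi$ is constant, then $\rho=b$ almost everywhere, so $b$ is constant and $\rho=b(\tau)$ almost everywhere on $(\tau,x_+)$. Conversely, this last property makes $b$ constant by its definition, and then $\Psi'=0$. Lastly, if $\rho$ equals a constant $\rho_0$ on $(\tau,x_+)$, then $E(y)=b(\tau)\omega(\tau)+\rho_0\{\mu-\omega(\tau)\}$. So $\rho_0=b(\tau)$ if and only if $\rho_0=E(y)/\mu$, which gives (\ref{eq:prop}).

\subsection*{Proof of (ii)}

\noindent The two risks depend on the $x_k$'s only. The $N+1$ spacings of the uniform order statistics $F(x_k)$ may be represented as independent standard exponential variables divided by their sum $\Sigma$. Let $\varepsilon_i$ be the exponential variable attached to $F(x_{M+i+1})-F(x_{M+i})$. By the mean value theorem, for $i<n$,
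\begin{equation*}
Ag_i=\kappa_i\varepsilon_i,\qquad\textrm{where}\quad\kappa_i=\frac{A\,\ell_N}{\varphi(s_i)\,\Sigma}\quad\textrm{and}\quad s_i\in[x_{M+i},x_{M+i+1}].
\end{equation*}
Let $J=\lceil n/\ln(n)\rceil$. In probability, $A/N\to f\omega(\tau)/\mu$, $\Sigma/N\to1$ and $x_{M+J+1}\to\tau$. Hence
\begin{equation*}
\max_{i\leq J}|\kappa_i-\kappa|=o_P(1),\qquad\max_{i<n}\kappa_i=O_P(1),\qquad q_J/a=1+o_P(1).
\end{equation*}
For fixed $\beta\geq0$, the sum $\sum_{i\leq J}\varepsilon_i/(i+\beta)$ has a mean equivalent to $\ln(n)$ and a bounded variance. The sum $\sum_{J<i<n}\varepsilon_i/i$ has mean $O(\ln\ln n)$, and $Ag_n/n\leq1$. Therefore
\begin{equation*}
\sum_{i\leq J}\frac{Ag_i}{i+\beta}=\{\kappa+o_P(1)\}\ln(n)\qquad\textrm{and}\qquad\sum_{i>J}\frac{Ag_i}{i}=O_P(\ln\ln n).
\end{equation*}
In (\ref{eq:upper}), the maximum over $j\leq J$ is thus at most $\{\kappa+o_P(1)\}\ln(n)$. The maximum over $j>J$ is $O_P(\ln\ln n)$, since $q_j/a\leq x_+/x_-$. In (\ref{eq:bayes}), the denominator is at most $(i+\beta)(1+\beta a/A)$, and $a/A\to0$. Hence $R^*\geq\{\beta\kappa/(\beta+1)+o_P(1)\}\ln(n)$. Since $\beta$ is arbitrary and $R^*\leq R\{\HT(0)\}$, statement (ii) follows.

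\subsection*{Proof of (iii)}

\noindent For the sequence of populations fixed in the proof of (i), $n'/N$ converges in distribution to $F(Z)-F(\tau)$, which is positive with probability one. So $n/n'$ is bounded in design probability. By (\ref{eq:ph2}), $V\{N^{-1}\HT(0)|n'\}\leq C/n'$, and the first claim follows from Chebyshev's inequality given $n'$. Assumption (SD3) holds because $x_{M+j}\to\tau$ for each fixed $j$. The first part of (VA2) holds almost surely by the law of large numbers. The minimum in its second part converges to $\min_bE\{(y-bx)^21(x\leq\tau)\}$. If this limit is positive, Proposition \ref{prop:clt} applies.

\end{document}
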